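# The Continuous-Time Limit of Nonlinear Filtering with Brenier Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal transport (OT) filter conditions its particles by applying the Brenier map from the prior to the posterior. On the strength of a formal expansion, it has been regarded as a time discretization of the feedback particle filter (FPF). We determine its limit as the time step tends to zero. For smooth Lipschitz drifts, additive and possibly degenerate noise, and smooth sensors of polynomial growth, the mean-field OT particle converges pathwise to the solution of an explicit stochastic differential equation, up to the explosion time of that equation. No Poincaré inequality or other hypothesis on the posterior is needed. We also find a sharp threshold for explosion. If the posterior lies between multiples of $e^{-\kappa V}$ and $e^{-V}$, with $V$ convex and $\kappa<2$, the convergence is global. For every $\kappa>2$ there is such a model, with a smooth bounded sensor, in which both the limit equation and the FPF send particles to infinity in finite time.

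## 1. Introduction

We study the OT filter of Al-Jarrah et al. (2024) when observations arrive at a high rate. The hidden state $X_t\in\mathbb R^n$ and the observation $Z_t\in\mathbb R^m$ obey
$$dX_t=b(X_t)\,dt+\sigma\,dB_t,\qquad dZ_t=h(X_t)\,dt+dW_t,\qquad 0\le t\le1. \tag{1}$$
Here $Z_0=0$, and $X_0\sim\pi_0$ and the Brownian motions $B,W$ are independent. The posterior $\pi_t$ is the law of $X_t$ given $(Z_s)_{s\le t}$.

Let $1/\Delta$ be an integer, $t_k=k\Delta$ and $Y_k=Z_{t_k}-Z_{t_{k-1}}$. A particle of the mean-field OT filter starts at an independent point $\bar X_0\sim\pi_0$, has its own noise $\bar B$, and alternates two steps:
$$\begin{aligned}\text{(propagation)}\quad&dX^\Delta_t=b(X^\Delta_t)\,dt+\sigma\,d\bar B_t,\quad t_{k-1}\le t<t_k,\\ \text{(conditioning)}\quad&X^\Delta_{t_k}=T_k(X^\Delta_{t_k-},Y_k).\end{aligned} \tag{2}$$
The map $T_k(\cdot,Y_k)$ is the Brenier map from the current prior to the current posterior.

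The FPF (Yang et al., 2013; 2016) instead steers the particle continuously:
$$d\bar X_t=b\,dt+\sigma\,d\bar B_t+K\,dZ_t+\tfrac12\sum_j(\nabla K_j)K_j\,dt-\tfrac12K(h+\hat h)\,dt. \tag{3}$$
Here $\hat h=\int h\pi_t$. The columns $K_j$ of the gain $K$ are gradients that solve $-\operatorname{div}(\pi_tK_j)=(h_j-\hat h_j)\pi_t$.

Al-Jarrah et al. (2024, Sec. 4) present (2) as an exact discretization of (3), one that avoids the instabilities of (3) for multi-modal posteriors. They refer to a formal computation of Taghvaei & Hosseini (2022), which suggests that the limit of (2) is (3) plus a divergence-free drift.

A proof faces two obstacles. There are $1/\Delta$ jumps of size $\sqrt\Delta$, so the Brenier map must be expanded to second order, on the whole space, at a random multi-modal density. Moreover, inverting the linearized Monge–Ampère operator normally requires a Poincaré inequality, and posteriors of very simple models do not satisfy one (Sec. 3.3).

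We make two contributions.

1. We prove that (2) converges and identify its limit, under assumptions on the model data alone (Theorem 2.5). The key is an exact flux inequality for the difference of two Brenier potentials (Prop. 2.3). It works in $L^1$, so the gain may have infinite energy.
2. We give a sharp tail condition for the convergence to be global (Theorem 2.6). Beyond the threshold, the limit equation and the FPF can both explode, although (2) is defined and exact for every $\Delta>0$.

## 2. OT methodology with a small time step

### 2.1 Exact filter

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. We call a family of smooth functions

- *moderate* if each derivative, including order zero, is bounded by some $C\langle x\rangle^p$, uniformly over the family;
- *decaying* if each derivative is bounded by some $C\exp(-\langle x\rangle^\gamma)$ with $\gamma>0$, uniformly over the family.

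A family of positive probability densities is *tame* if it is decaying and its logarithms are moderate. Every finite mixture of nondegenerate Gaussians is tame. A tame family has a compact, tame closure in $C^\infty_{\rm loc}$, on which the $C^\infty_{\rm loc}$ and $L^1$ topologies agree.

**Standing assumption.** The derivatives of $b$ of every order $\ge1$ are bounded. The matrix $\sigma$ is constant and may be singular or zero. The function $h$ is moderate, and $\pi_0$ is tame.

Bayes' rule for one increment is
$$\mathcal B_y(\pi)\propto\exp\big(y\cdot h-\tfrac\Delta2|h|^2\big)\,\pi .$$
Let $\pi^\Delta_t$ start at $\pi_0$, follow the signal dynamics between grid times, and satisfy $\pi^\Delta_{t_k}=\mathcal B_{Y_k}(\pi^\Delta_{t_k-})$. By construction, $\pi^\Delta_t$ is the law of $X^\Delta_t$ given $Z$.

**Proposition 2.1.** *For every $\varepsilon>0$ there is a closed tame family $\mathcal K$ such that, for each $\Delta$, with probability at least $1-\varepsilon$, all $\pi_t$ and $\pi_t^\Delta$ lie in $\mathcal K$. The path $t\mapsto\pi_t$ is continuous, and $\sup_t\|\pi^\Delta_t-\pi_t\|_{L^1}\to0$ in probability.*

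*Proof sketch.* We write both densities as averages over the signal flow and apply a maximal inequality. See Appendix B.1. ∎

### 2.2 The gain function

**Proposition 2.2.** *Let $\pi$ be tame and let $f$ be decaying with $\int f=0$. There is exactly one smooth gradient field $\mathcal G_\pi f\in L^1(\pi)$ with*
$$-\operatorname{div}(\pi\,\mathcal G_\pi f)=f .$$
*When $\pi$ and $f$ range over a tame and a decaying family, $\pi\mathcal G_\pi f$ ranges over a decaying family, and $(\pi,f)\mapsto\mathcal G_\pi f$ is continuous in $C^\infty_{\rm loc}$.*

The proof is in Appendix B.2. If $\pi w$ is decaying, we define the gradient part of the vector field $w$ by $\Pi_\pi w=\mathcal G_\pi(-\operatorname{div}(\pi w))$. With $\hat h=\int h\pi$, set
$$K_j[\pi]=\mathcal G_\pi\big((h_j-\hat h_j)\pi\big),\qquad a[\pi]=\tfrac12\sum_j(\nabla K_j)K_j-\tfrac12\Pi_\pi\big(K(h+\hat h)\big). \tag{4}$$
From now on, the gain in (3) is $K[\pi_t]$. It equals the usual finite-energy gain whenever that exists. The equation for $K$ gives
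$$-\Pi_\pi\big(K(h+\hat h)\big)=\mathcal G_\pi\Big(\big(\textstyle\sum_j\nabla h_j\cdot K_j-|h|^2+|\hat h|^2\big)\pi\Big). \tag{5}$$

### 2.3 Expansion of the conditioning step

Let $A$ be a smooth field of symmetric positive definite matrices, and let $f$ be smooth and integrable with $\int f=0$. We say that a smooth solution of $-\operatorname{div}(A\nabla v)=f$ has *no flux at infinity* if
$$\int F'(v)\,A\nabla v\cdot\nabla v\le\int F(v)f \tag{6}$$
for every bounded nondecreasing Lipschitz function $F$.

**Proposition 2.3.** *Let $\mu_0,\mu_1,\nu$ be smooth positive probability densities on $\mathbb R^n$, and let $\nabla\varphi_i$ be the Brenier map from $\mu_i$ to $\nu$. Put $v=\varphi_1-\varphi_0$, $\varphi_\tau=\varphi_0+\tau v$ and*
$$A=\int_0^1\nu(\nabla\varphi_\tau)\operatorname{cof}(\nabla^2\varphi_\tau)\,d\tau .$$
*Then $-\operatorname{div}(A\nabla v)=\mu_0-\mu_1$, and $v$ has no flux at infinity.*

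*Proof sketch.* The subdifferential of $\max(\varphi_0+c,\varphi_1)$ covers $\nu$-mass at most one. The mass covered by the crease $\{v=c\}$ is exactly the flux through that level set. See Appendix B.3. ∎

**Proposition 2.4.** *Let $\mathrm{id}+u_y$ be the Brenier map from $\pi$ to $\mathcal B_y(\pi)$. Put $s^2=|y|^2+\Delta$ and $g=\nabla(h\cdot y)\cdot Ky-\Delta|h|^2$. As $\Delta\to0$,*
$$u_y=Ky+o(s),\qquad u_y+u_{-y}=\nabla(Ky)\,Ky+\mathcal G_\pi\big((g-\textstyle\int g\pi)\pi\big)+o(s^2).$$
*Both expansions hold in $C^\infty_{\rm loc}$, uniformly over $\pi$ in a tame family and $|y|\le\sqrt\Delta\log(1/\Delta)$.*

*Proof sketch.* The inverse of $\mathrm{id}+u_{-y}$ is a Brenier map onto $\mathcal B_y(\pi)$ from a density within $O(s^2)$ of $\pi$. Prop. 2.3 compares it with $\mathrm{id}+u_y$. See Appendix B.4. ∎

### 2.4 The limit equation

Consider
$$d\bar X_t=b(\bar X_t)\,dt+\sigma\,d\bar B_t+K[\pi_t](\bar X_t)\,dZ_t+a[\pi_t](\bar X_t)\,dt. \tag{7}$$
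Its coefficients are adapted and continuous in $t$ with values in $C^\infty_{\rm loc}$. It therefore has a unique strong solution up to an explosion time $\zeta$. We set $\zeta=\infty$ if the solution stays bounded on $[0,1]$, and we say that the equation *explodes* if $\mathbb P(\zeta\le1)>0$.

**Theorem 2.5.** *Let $\tau_R=\inf\{t:|\bar X_t|\ge R\}\wedge1$. For every $R$, as $\Delta\to0$,*
$$\sup_{t\le\tau_R}|X^\Delta_t-\bar X_t|\to0\quad\text{in probability.}$$
*If (7) does not explode, the convergence is uniform on $[0,1]$, and the law of $\bar X_t$ given $Z$ is $\pi_t$. If (7) explodes, $\sup_t|X_t^\Delta|$ is not tight along any sequence $\Delta\to0$.*

*Proof sketch.* The odd part of each jump is a martingale increment, so first order suffices for it. The even part produces the drift. See Appendix B.5. ∎

### 2.5 The threshold for explosion

For $\kappa\ge1$, we say that the model satisfies $(\mathrm T_\kappa)$ if almost surely there are $C<\infty$ and convex functions $V_t$ with
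$$C^{-1}e^{-\kappa V_t}\le\pi_t\le Ce^{-V_t},\qquad0\le t\le1 .$$
For $\kappa>1$, this allows infinitely many modes separated by barriers of unbounded height.

**Theorem 2.6.**

*(i) If $n=1$, or if $(\mathrm T_\kappa)$ holds with $\kappa<2$, then (7) does not explode.*

*(ii) For every $\kappa>2$ there is a model satisfying $(\mathrm T_\kappa)$ in which both (7) and the FPF (3) explode. It has $n=2$, $b=0$ and $\sigma=0$, and its vector-valued sensor $h$ is bounded with all its derivatives.*

*Proof sketch.* Suppose a mode of mass $e^{-V}$ is surrounded by density $e^{-\kappa V}$. Changing its weight takes a gain of size $e^{(\kappa-1)V}$, hence energy $e^{(\kappa-2)V}$. For (ii), we place such modes beside a corridor so that the gains span the plane inside it. The corridor then conducts particles to infinity. See Appendices B.6 and B.7. ∎

By Prop. 2.2, in the model of (ii) the mean-field FPF has no exact global solution with an integrable gradient gain.

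## 3. Examples

### 3.1 A Gaussian example

If $\pi$ is Gaussian with covariance $\Sigma$ and $h(x)=Hx$, then $K=\Sigma H^\top$. The field $K(h+\hat h)$ is a gradient only if $\Sigma$ commutes with $H^\top H$. Thus (7) and (3) differ even for linear models. They agree when $n=1$.

### 3.2 A bimodal dynamic example

Take $b(x)=-\alpha x$, $\sigma=\lambda I$, $\pi_0=N(0,I)$, and $h(x)=x\odot x$ or $x\odot x\odot x$, where $\odot$ is the entrywise product. These are continuous-time versions of the dynamic examples of Al-Jarrah et al. (2024). The densities and the Brenier maps factor over coordinates. Theorems 2.5 and 2.6(i), applied to each coordinate, give global convergence for every $n$.

### 3.3 Bounded perturbations of linear models

**Proposition 3.1.** *Let $b(x)=A_0x+b_1(x)$ and $h(x)=Hx+h_1(x)$, where $b_1,h_1$ are bounded with all their derivatives. Let $\log\pi_0=-\frac12x^\top Px+O(\langle x\rangle)$ with $P\succ0$. Then $(\mathrm T_\kappa)$ holds for every $\kappa>1$, and the OT filter converges uniformly on $[0,1]$.*

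The proof is in Appendix B.8. The perturbations need not be small.

For instance, let $b=\sigma=0$, $\pi_0=N(0,1)$ and $h(x)=x+3\sin x$. Then
$$-(\log\pi_t)'=x(1+t+3t\cos x)+O(1).$$
For $t>1/2$, the potential $-\log\pi_t$ has wells of unbounded depth, so $\pi_t$ satisfies no Poincaré inequality.

## 4. Comparison with earlier work

The closest work is Taghvaei & Hosseini (2022, Prop. 2). They insert an ansatz for the potential into the dual objective and expand formally, for a static state and a scalar observation. Equation (7) is the equation they predict. The linear Gaussian case is treated by Taghvaei & Mehta (2021). Theorem 2.5 proves convergence for nonlinear models, and Theorem 2.6 shows that the prediction can fail globally.

Pathiraja et al. (2021) derive formal limits of the related filters of Reich (2011) and Crisan & Xiong (2010), and defer the convergence analysis. Like Laugesen et al. (2015), they solve the gain equation through a Poincaré inequality. We know of no earlier example in which the FPF explodes. The error analyses of Al-Jarrah et al. (2025) and Jorgensen et al. (2026) concern finitely many samples at a fixed time step, and are complementary to ours.

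First-order differentiability of Brenier maps has been studied by Loeper (2005) and González-Sanz & Sheng (2024) in compact settings. Our expansion is of second order, holds on $\mathbb R^n$, and needs no spectral gap.

Several of our tools have classical sources. Comparing two potentials on the set where one exceeds the other goes back to Aleksandrov, and is used by McCann (1995). Condition (6) and Lemma A.1 come from the theory of elliptic equations with $L^1$ data (Boccardo & Gallouët, 1989). The last step of the explosion proof adapts the flow criterion for transience (Lyons & Sullivan, 1984).

## 5. Concluding remarks and limitations

The OT filter has a local continuous-time limit for every model in our class. For multi-modal posteriors, the instability of the FPF can belong to the equation itself, so that no choice of step size removes it.

Our results concern exact maps in the mean-field regime and give no rate. They do not cover state-dependent noise or superlinear drifts such as that of Lorenz 63. The case $\kappa=2$ remains open, as does the behavior of (2) after the explosion time.

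## Appendix A. Preliminaries

Balls are written $\mathbb B(x,r)$, and $\mathbb B_r=\mathbb B(0,r)$. Positive constants $c,C,\gamma$ may change from line to line.

The law of $Z$ is equivalent to Wiener measure, and $Z$ is independent of $(\bar X_0,\bar B)$. All our claims are unaffected by this change of measure, so **we assume from now on that $Z$ is a Brownian motion**.

### A.1 Preliminaries on OT theory

Let $\mu,\nu$ be smooth positive probability densities on $\mathbb R^n$. There is a unique gradient of a convex function, $\nabla\varphi$, that pushes $\mu$ to $\nu$ (McCann, 1995). It is a smooth diffeomorphism and satisfies $\nu(\nabla\varphi)\det\nabla^2\varphi=\mu$ (Caffarelli, 1992; Cordero-Erausquin & Figalli, 2019). Its inverse is the Brenier map from $\nu$ to $\mu$.

If $\mu_i$ and $\nu_i$ converge in $C^\infty_{\rm loc}$ to the same positive probability density, then $\nabla\varphi_i\to\mathrm{id}$ in $C^\infty_{\rm loc}$. Indeed, every weak limit of the couplings is cyclically monotone, so it is the identity coupling. Monotonicity upgrades convergence in measure to locally uniform convergence. Caffarelli's interior $C^{1,\alpha}$ and $C^{2,\alpha}$ estimates and the Schauder estimates then bound all derivatives locally (Figalli, 2017, Ch. 4).

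### A.2 Preliminaries on elliptic equations

Let $\pi$ be tame and $-\operatorname{div}(\pi\nabla v)=f$. Interior estimates on balls of radius $c\langle x\rangle^{-C}$ give
$$\pi(x)|\partial^\alpha\nabla v(x)|\le C\langle x\rangle^C\Big(\int_{\mathbb B(x,1)}|\nabla v|\pi+\|f\|_{C^{|\alpha|+1}(\mathbb B(x,1))}\Big), \tag{8}$$
$$\int_{\mathbb B(x,1)}|\nabla^2v|^2\pi\le C\langle x\rangle^C\int_{\mathbb B(x,2)}\big(|\nabla v|^2\pi+f^2/\pi\big). \tag{9}$$

A log-concave probability density $\omega$ satisfies Cheeger's inequality
$$\int|g-\operatorname{med}_\omega g|\,\omega\le C\int|\nabla g|\,\omega,$$
with $C$ depending only on a bound for its second moment (Bobkov, 1999). It therefore also satisfies a Poincaré inequality.

Condition (6) says that the image of the measure $A\nabla v\cdot\nabla v\,dx$ under $v$ is at most $(\int_{v>c}f)\,dc$. It is thus enough to check it for $F\in C^1$.

**Lemma A.1.** *Let $v$ be Lipschitz on a ball $\mathbb B$ of radius $r$. Suppose $\int_{\mathbb B\cap\{|v-c|<k\}}|\nabla v|^2\le Mk$ for all $c\in\mathbb R$ and $k>0$. Then $\int_{\mathbb B}|\nabla v|\le C_nrM$.*

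*Proof.* Scale to $r=M=1$ and subtract a median. The Sobolev–Poincaré inequality, applied to $v$ truncated at $\pm k$, gives $|\{|v|\ge k\}|\le Ck^{-q/2}$ for some $q>2$. By Cauchy–Schwarz,
$$\int_{k\le|v|<2k}|\nabla v|\le Ck^{1/2-q/4}.$$
Sum over $k=1,2,4,\dots$ and add the bounded contribution of $\{|v|<1\}$. ∎

Taking truncations for $F$ in (6), we conclude that
$$\int_{\mathbb B}|\nabla v|\le C_nr\|f\|_{L^1}/\lambda\qquad\text{if (6) holds and }A\ge\lambda I\text{ on }\mathbb B. \tag{10}$$

## Appendix B. Proofs of the theoretical results

### B.1 Proof of Proposition 2.1

**Step 1: representation.** Let $\Phi_t$ be the signal flow, driven by a Brownian motion $B$ independent of $Z$, and let $B^*=1+\sup_t|B_t|$. Since the noise is additive, the derivatives of order $\ge1$ of $\Phi_t$ and $\Phi_t^{-1}$ have deterministic bounds. Also $\langle\Phi_t^{\pm1}z\rangle\le C_0(\langle z\rangle+B^*)$.

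Let $\lceil r\rceil$ and $\lfloor r\rfloor$ denote rounding to the grid, with no rounding when $\Delta=0$. Define
$$\Lambda_s(z)=\exp\Big(\int_0^sh(\Phi_{\lceil r\rceil}z)\cdot dZ_r-\tfrac12\int_0^s|h(\Phi_{\lceil r\rceil}z)|^2dr\Big),$$
$$e^{L_{t,s}}=\frac{\pi_0\Lambda_s}{\det\nabla\Phi_t}\circ\Phi_t^{-1},\qquad\rho^\Delta_{t,s}=\mathbb E_B\,e^{L_{t,s}} .$$
Then $\pi^\Delta_t\propto\rho^\Delta_{t,\lfloor t\rfloor}$, and the Kallianpur–Striebel formula gives $\pi_t\propto\rho^0_{t,t}$. The bounds below are uniform in $\Delta\ge0$.

**Step 2: a maximal inequality.** Fix $j\ge1$ and put
$$\Xi_s=B^*+\sup_{r\le s,\,z}\ \langle z\rangle^{-p}\max_{|\alpha|\le j}|\partial^\alpha\log\Lambda_r(z)| .$$
For $p$ large, the Burkholder inequality and Sobolev embedding on unit balls give $\|\Xi_1\|_{L^q}\le Cq^C$ for all $q\ge n+1$. Hence $\Xi_1^\gamma$ has all exponential moments for small $\gamma$.

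Weighting the probability by $\Lambda_1(z)$ adds the drift $h(\Phi_{\lceil r\rceil}z)$ to $Z$. This changes $\Xi_1$ by at most $C(\langle z\rangle+B^*)^C$. Since $\pi_0$ is decaying, for small $\gamma$ the nonnegative submartingale
$$N_s=\mathbb E_B\int\pi_0(z)\Lambda_s(z)\exp\big(3\Xi_s^\gamma+3\langle z\rangle^\gamma\big)\,dz$$
has $\mathbb EN_1\le C$. By Doob's and Markov's inequalities, outside an event of probability $\varepsilon2^{-j-1}$,
$$\sup_sN_s+\mathbb E_B\exp(\Xi_1^\gamma)\le C .$$
We work outside that event, and take $\gamma$ so small that $C_0^\gamma\le2$.

**Step 3: tameness.** The bound $|\nabla\log(\pi_0\Lambda_s)|\le C\Xi_s\langle z\rangle^C$ gives
$$\pi_0\Lambda_s(z)\le C(\Xi_s\langle z\rangle)^C\int_{\mathbb B(z,1)}\pi_0\Lambda_s .$$
Consequently, for all $s$,
$$\mathbb E_B\sup_{t,x}\exp\big(L_{t,s}(x)+\Xi_s^\gamma+\tfrac12\langle x\rangle^\gamma\big)\le C. \tag{11}$$
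We also have $|\partial^\alpha L_{t,s}(x)|\le C(\Xi_s\langle x\rangle)^C$ for $|\alpha|\le j$. Jensen's inequality and (11) yield
$$\exp(-C\langle x\rangle^C)\le\rho^\Delta_{t,s}(x)\le C\exp(-\tfrac12\langle x\rangle^\gamma).$$

Next, $|\partial^\alpha\rho^\Delta_{t,s}|\le C\,\mathbb E_B[e^{L_{t,s}}(\Xi_s\langle x\rangle)^C]$. Split this expectation at $\Xi_s=M\langle x\rangle^M$. For $M$ large, (11) shows that the part with large $\Xi_s$ is at most a constant times the lower bound on $\rho^\Delta_{t,s}$. Therefore
$$|\partial^\alpha\rho^\Delta_{t,s}|\le C\langle x\rangle^C\rho^\Delta_{t,s}.$$
Intersecting the events over $j$, for the given $\Delta$ and for $\Delta=0$, proves the first claim.

**Step 4: convergence.** By (11), the variables $e^{L_{t,s}(x)}$ are uniformly integrable in $B$. So $\rho^0_{t,s}$ is continuous in $(t,s)$, pointwise and hence in $L^1$. Finally,
$$\|\rho^\Delta_{t,s}-\rho^0_{t,s}\|_{L^1}\le\mathbb E_B\int\pi_0|\Lambda_s^\Delta-\Lambda_s^0| .$$
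The right side is a submartingale in $s$. Its mean at $s=1$ tends to zero by Scheffé's lemma, because $\Lambda_1^\Delta(z)\to\Lambda_1^0(z)$ in probability and both have mean one. Doob's inequality completes the proof. ∎

### B.2 Proof of Proposition 2.2

**Lemma B.1.** *Let $\pi$ be tame, $A\ge c\langle x\rangle^{-p}\pi I$ and $|f|\le Ce^{-\langle x\rangle^\gamma}$. If $v$ satisfies (6), then*
$$\int_{|x|\ge R}|\nabla v|\,\pi\le C'e^{-R^{\gamma'}}\qquad(R\ge0),$$
*where $C',\gamma'>0$ depend only on the constants in the hypotheses.*

*Proof.* By (10), it suffices to treat the shell $\Omega=\{R\le|x|\le2R\}$ for large $R$. Assume $\gamma\le1$, and let $r=R^\epsilon$ with $\epsilon$ small.

On $\mathbb B_r$ we have $A\ge I/L$, where $L=\exp(Cr^q)$ and $q\ge1$. By (10) and the Poincaré inequality on the ball, after subtracting a constant from $v$ we have $\int_{\mathbb B_r}|v|\le Cr^2L$. Put $E=\{|v|>L^2\}$. Then
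$$\eta:=\int_E|f|\le Cr^2/L+\int_{|x|>r}|f|\le Ce^{-r^{\gamma/2}} .$$

Write $v=v_1+v_2$, where $v_1$ is $v$ truncated at $\pm L^2$. By (6), $\int A\nabla v_1\cdot\nabla v_1\le CL^2$. Hence
$$\int_\Omega|\nabla v_1|\pi\le CR^{p/2}L\,\pi(\Omega)^{1/2},$$
which has the required decay if $\epsilon$ is small.

Now let $F_0$ be the truncation of $\,\cdot-c\,$ at $\pm k$. The function $F_0(v_2)-F_0(0)$ is nondecreasing in $v$, vanishes off $E$, and is bounded by $2k$. So (6) gives
$$\int_{|v_2-c|<k}A\nabla v_2\cdot\nabla v_2\le2k\eta .$$
Cover $\Omega$ by $CR^C$ balls of radius at most one, on each of which $\pi$ varies by a bounded factor. Lemma A.1 bounds $\int|\nabla v_2|\pi$ by $CR^p\eta$ on each ball. Summing proves the claim. ∎

**Lemma B.2.** *Let $v_i$ solve $-\operatorname{div}(A_i\nabla v_i)=f_i$ with no flux at infinity. Suppose $A_i\to\pi I$ in $C^\infty_{\rm loc}$, and $f_i\to f$ in both $C^\infty_{\rm loc}$ and $L^1$, with $\pi$ tame and $f$ decaying. Then $\nabla v_i\to\mathcal G_\pi f$ in $C^\infty_{\rm loc}$.*

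*Proof of Lemma B.2 and Proposition 2.2.* By (10), $\nabla v_i$ is bounded in $L^1_{\rm loc}$. After subtracting constants, interior estimates give a subsequence that converges in $C^\infty_{\rm loc}$ to a solution $v$ of $-\operatorname{div}(\pi\nabla v)=f$. Condition (6) passes to the limit, by Fatou's lemma on the left and dominated convergence on the right. By Lemma B.1 and (8), $\pi\nabla v$ is decaying, with uniform constants.

For existence, apply the same argument to the Neumann solutions on $\mathbb B_i$ with data $f-(\int_{\mathbb B_i}f)\eta_0$. Here $\eta_0$ is a fixed smooth probability density supported in $\mathbb B_1$. These solutions satisfy (6) on $\mathbb B_i$ with equality.

For uniqueness, note that any solution with $\nabla v\in L^1(\pi)$ satisfies (6). To see this, test the equation with $F(v)$ times a cutoff, and remove the cutoff. The difference of two such solutions satisfies (6) with $f=0$, so its gradient vanishes.

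Uniqueness gives linearity of $\mathcal G_\pi$ and convergence of the whole sequence. The continuity in Prop. 2.2 is the case $A_i=\pi_iI$. ∎

### B.3 Proof of Proposition 2.3

The cofactor matrix of a Hessian is divergence free. Therefore
$$\frac d{d\tau}\big[\nu(\nabla\varphi_\tau)\det\nabla^2\varphi_\tau\big]=\operatorname{div}\big(\nu(\nabla\varphi_\tau)\operatorname{cof}(\nabla^2\varphi_\tau)\nabla v\big).$$
Integrating in $\tau$ gives the equation.

Let $c$ be a regular value of $v$, and let $\mathbf n=\nabla v/|\nabla v|$ on $\{v=c\}$. The function $\psi=\max(\varphi_0+c,\varphi_1)$ is strictly convex, so its subdifferentials at distinct points are disjoint. The map
$$\{v=c\}\times(0,1)\ni(x,\tau)\longmapsto\nabla\varphi_\tau(x)\in\partial\psi(x)$$
is therefore injective. Its image is disjoint from $\nabla\varphi_1(\{v>c\})$ and $\nabla\varphi_0(\{v<c\})$, and these two sets are disjoint from each other.

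Put $M=\nabla^2\varphi_\tau$, and let $e_1,\dots,e_{n-1}$ be an orthonormal tangent frame of $\{v=c\}$. The Jacobian of the map is
$$|\det(Me_1,\dots,Me_{n-1},\nabla v)|=\operatorname{cof}(M)\nabla v\cdot\mathbf n .$$
By the area formula, the image has $\nu$-mass $\int_{v=c}A\nabla v\cdot\mathbf n$. Adding the three masses gives
$$\int_{v=c}A\nabla v\cdot\mathbf n+\mu_1(v>c)+\mu_0(v<c)\le1 .$$
Thus $\int_{v=c}A\nabla v\cdot\mathbf n\le\int_{v>c}(\mu_0-\mu_1)$. By Sard's theorem this holds for almost every $c$. Multiplying by $F'(c)$ and using the coarea formula gives (6). ∎

### B.4 Proof of Proposition 2.4

By compactness and Prop. 2.2, it suffices to consider a sequence along which $\Delta\to0$, $\pi\to\pi_*$, $y/s\to\xi$ and $\Delta/s^2\to\delta$. We may pass to subsequences. Write $K_*=K[\pi_*]$ and $\mu_\pm=\mathcal B_{\pm y}(\pi)=\ell_\pm\pi$.

**Step 1: likelihood bounds.** Let $Q$ denote any function of the form $C\exp(C\log^2\langle x\rangle)$. For $|\theta|\le1$,
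$$\theta y\cdot h-\tfrac12\theta^2\Delta|h|^2\le\min\big(|y||h|,\ \tfrac12\log^2(1/\Delta)\big).$$
If $|y||h(x)|>1$, then $\log(1/\Delta)\le C(1+\log\langle x\rangle)$. So the exponential of the left side is at most $Q$ everywhere. Taylor's formula in $\theta$ gives
$$\ell_\pm=1\pm y\cdot(h-\hat h)+O(s^2Q),\qquad|\nabla\ell_\pm|\le sQ,$$
$$\ell_+\ell_-=(1+c_1s^2)e^{-\Delta|h|^2}=1+O(s^2Q),$$
where $c_1$ is bounded and independent of $x$. We may assume that $c_1$ converges.

**Step 2: first order.** Let $S=\mathrm{id}+w$ be the Brenier map from $\mu_-$ to $\pi$. Apply Prop. 2.3 with $\mu_0=\nu=\pi$ and $\mu_1=\mu_-$. By Appendix A.1, the resulting matrix
$$A=\int_0^1\pi(x+\tau w)\operatorname{cof}(I+\tau\nabla w)\,d\tau$$
tends to $\pi_*I$. Lemma B.2 gives $w/s\to K_*\xi$ in $C^\infty_{\rm loc}$.

**Step 3: a global bound.** If $S(x)\ne0$, let $e=S(x)/|S(x)|$. Monotonicity gives $|S|\ge|S(x)|/2$ on $\mathbb B(x+e,\frac12)$. Hence
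$$\pi\big(|\cdot|\ge|S(x)|/2\big)\ge\mu_-\big(\mathbb B(x+e,\tfrac12)\big)\ge e^{-C\langle x\rangle^C},$$
and so $|S(x)|\le C\langle x\rangle^C$.

For $\tau\le c\langle x\rangle^{-C}$ we then have $\pi(x+\tau w)\ge c\pi(x)$. Also $I+\tau\nabla w\ge\frac12I$, because $\nabla w\ge-I$. Thus $A\ge c\langle x\rangle^{-C}\pi I$, and Lemma B.1 yields
$$\int_{|x|\ge R}|w|\,\pi\le Cs\,e^{-R^\gamma}. \tag{12}$$

**Step 4: second order.** The map $S$ pushes $\tilde\mu=(\ell_+\circ S)\mu_-$ to $\ell_+\pi=\mu_+$. As the gradient of a convex function, it is the Brenier map between these two densities.

Apply Prop. 2.3 with $\mu_0=\tilde\mu$, $\mu_1=\pi$ and $\nu=\mu_+$. Now $\nabla v=u_y-w$, the matrix again tends to $\pi_*I$, and the right-hand side is
$$f=(\ell_+\ell_--1)\pi+(\ell_+\circ S-\ell_+)\ell_-\pi .$$
By Steps 1 and 3, $|f|\le(s^2+s|w|)Q\pi$. By (12), the tails of $f/s^2$ are therefore uniformly small in $L^1$. By Step 2,
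$$f/s^2\to\big(\nabla(h\cdot\xi)\cdot K_*\xi-\delta|h|^2+\text{const}\big)\pi_*$$
in $C^\infty_{\rm loc}$, and hence in $L^1$. The constant is fixed by $\int f=0$. Lemma B.2 gives
$$u_y-w=\mathcal G_\pi\big((g-\textstyle\int g\pi)\pi\big)+o(s^2).$$
In particular, $u_y=Ky+o(s)$.

Finally, $\mathrm{id}+u_{-y}=S^{-1}$, so $u_{-y}(x)=-w(x+u_{-y}(x))$. Therefore $w+u_{-y}=\nabla(Ky)Ky+o(s^2)$. Adding the two expansions proves the claim. ∎

### B.5 Proof of Theorem 2.5

Use the augmented filtration $\mathcal F_t$ generated by $\bar X_0$, the whole path $\bar B$, and $(Z_s)_{s\le t}$. Fix $\varepsilon$ and $R$, and take $\mathcal K$ from Prop. 2.1.

For $t\in[t_{k-1},t_k)$, put $\xi_t=X^\Delta_{t_k-}$ and $p_t=\pi^\Delta_{t_k-}$, and let $\xi_1=X_1^\Delta$. Both $\xi_t$ and $p_t$ are $\mathcal F_{t_{k-1}}$-measurable. Let $\tau$ be the minimum of $\tau_R$ and the first time at which $|\xi_t|\ge R+1$ or one of $p_t,\pi_t$ leaves $\mathcal K$.

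With probability tending to one, $|Y_k|\le\sqrt\Delta\log(1/\Delta)$ for all $k$. Multiply the $k$th jump by the indicator of its bound, and write the result as
$$K[p_{t_{k-1}}](\xi_{t_{k-1}})\,Y_k+a[p_{t_{k-1}}](\xi_{t_{k-1}})\,\Delta+r_k .$$
Given $\mathcal F_{t_{k-1}}$, the increment $Y_k$ has the symmetric law $N(0,\Delta I)$. Prop. 2.4 and (5) therefore give, uniformly on $\{t_{k-1}<\tau\}$,
$$\big|\mathbb E[r_k\mid\mathcal F_{t_{k-1}}]\big|+\mathbb E[|r_k|^2\mid\mathcal F_{t_{k-1}}]=o(\Delta).$$
By Doob's inequality, the stopped partial sums of the $r_k$ tend to zero uniformly in probability. So do the oscillations of the particle over single steps up to $\tau$.

The maps $K$ and $a$ are uniformly continuous on $\mathcal K$, and $\sup_t\|p_t-\pi_t\|_{L^1}\to0$ in probability. It follows that, for $t\le\tau$,
$$\xi_t=\bar X_0+\sigma\bar B_t+\int_0^t(b+a[\pi_s])(\xi_s)\,ds+\int_0^tK[\pi_s](\xi_s)\,dZ_s+e_t,$$
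where $e$ is adapted and $\sup_{t\le\tau}|e_t|\to0$ in probability.

Before $\tau$, the coefficients have a deterministic Lipschitz constant on $\mathbb B_{R+1}$. Stop also when $|e_t|>\eta$. The Burkholder and Gronwall inequalities give $\mathbb E\sup|\xi-e-\bar X|^2\le C\eta^2$ up to the stopping time. Hence $\sup_{t\le\tau}|\xi_t-\bar X_t|\to0$ in probability.

It follows that $\mathbb P(\tau<\tau_R)\le\varepsilon+o(1)$, which proves the convergence. The statement on tightness follows from
$$\liminf_{\Delta\to0}\mathbb P\big(\sup_t|X_t^\Delta|\ge R-1\big)\ge\mathbb P(\zeta\le1)\quad\text{for all }R .$$
The law of $X_t^\Delta$ given $Z$ is $\pi_t^\Delta$. Passing to the limit against nonnegative bounded continuous functions gives
$$\mathbb P(\bar X_t\in\cdot\,,\ t<\zeta\mid Z)\le\pi_t. \tag{13}$$
If there is no explosion, both sides have mass one and are equal. ∎

**Remark B.3.** Inequality (13) also holds for the FPF. Its drift exceeds that of (7) by $\Theta[\pi]=\frac12(\Pi_\pi-I)(K(h+\hat h))$, and $\operatorname{div}(\pi\Theta[\pi])=0$. Before each conditioning step, move the particle along $\Theta[\pi^\Delta_{t_k-}]$ for time $\Delta$, and kill it if this flow explodes. By Liouville's theorem, its conditional law remains at most $\pi^\Delta_t$. Locally, the extra step is $\Theta\Delta+O(\Delta^2)$. The proof above then applies with (3) as the limit.

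### B.6 Proof of Theorem 2.6(i)

**The case $n=1$.** Condition on $Z$, on the event of Prop. 2.1. Let $G_t(x)=\int_x^\infty\pi_t^\Delta$. Brenier maps are increasing, so $G_t(X_t^\Delta)$ does not jump. Between grid times, the Fokker–Planck equation and Itô's formula give
$$dG_t(X^\Delta_t)=-|\sigma|^2(\pi_t^\Delta)'(X^\Delta_t)\,dt-\pi_t^\Delta(X^\Delta_t)\,\sigma\,d\bar B_t .$$
Tameness gives $\pi_t^\Delta+|(\pi_t^\Delta)'|\le C\langle x\rangle^CG_t$. So $-\log G_t(X_t^\Delta)$ has drift and volatility at most $C\langle X_t^\Delta\rangle^C$, and it starts with an exponential law.

Its supremum therefore has conditional mean at most $C$, uniformly in $\Delta$. The left tail is treated in the same way. Thus $\sup_t|X_t^\Delta|$ is tight, and Theorem 2.5 excludes explosion.

**The case $(\mathrm T_\kappa)$ with $\kappa<2$.** Fix $Z$ and drop the index $t$. All constants are uniform in $t$. Tameness and $(\mathrm T_\kappa)$ give $c\langle x\rangle^\gamma-C\le V\le C\langle x\rangle^C$.

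Choose $\theta\in(\kappa/2,1)$, and put $\omega=e^{-\theta V}$ and $\delta=2\theta-\kappa>0$. Let $K_j=\nabla\phi$, where $\phi$ has $\omega$-median zero. Its datum $f=(h_j-\hat h_j)\pi$ satisfies $|f|\le C\omega$.

Let $F$ be as in (6) with $F(0)=0$, and let $I_F=\int F'(\phi)|\nabla\phi|^2\pi<\infty$. By (6), Cheeger's inequality and Cauchy–Schwarz,
$$I_F\le C\int|F(\phi)|\,\omega\le C\int F'(\phi)|\nabla\phi|\,\omega\le CI_F^{1/2}\Big(\int F'(\phi)e^{-\delta V}\Big)^{1/2}.$$
Letting $F'$ increase to $1$ shows that $\int|\nabla\phi|^2\pi+\int|\phi|\omega\le C$. Now let $F'$ increase to $\mathbf 1_{|\cdot|\ge k}$. Hölder's and Markov's inequalities give
$$\int_{|\phi|\ge k}|\nabla\phi|^2\pi\le C\int_{|\phi|\ge k}e^{-\delta V}\le Ck^{-\delta/(2\theta)} .$$

Next, test the equation with $\phi$ truncated at $\pm k$, times a cutoff for the shell $\Omega=\{R\le|x|\le2R\}$. Since $f$ and $\pi\nabla\phi$ are decaying,
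$$\int_{\Omega\cap\{|\phi|<k\}}|\nabla\phi|^2\pi\le Cke^{-R^\gamma}.$$
Choosing $k=e^{R^\gamma/2}$ shows that $\int\langle x\rangle^q|K|^2\pi\le C_q$ for every $q$. By (9), $\int|\nabla K|^2\pi\le C$. Together with Prop. 2.2, this gives
$$\sup_t\int\big(|b|+|a[\pi_t]|+|K[\pi_t]|^2\big)\pi_t<\infty .$$
By (13), $\int_0^{\zeta\wedge1}(|b|+|a|+|K|^2)(\bar X_t)\,dt<\infty$ almost surely. Every term of (7) therefore stays bounded up to $\zeta\wedge1$, so $\zeta=\infty$. ∎

### B.7 Proof of Theorem 2.6(ii)

**Step 1: the model.** We choose $\ell$ small, then $m$ large, then $i_0$ large. In Steps 1–3, constants $c,C$ are independent of all three, and $C_\ell$ may depend on $\ell$.

Let $0\le\vartheta\le1$ be smooth, equal to $1$ on $\mathbb B_{1/2}$ and supported in $\mathbb B_1$. Put $p_i=(i\ell,0)$ for $i\ge i_0$, $\theta=1/i_0$ and $\beta=e^{-\kappa\langle x\rangle}$. Define $\pi_0\propto w_0$ and $h:\mathbb R^2\to\mathbb R^m$ by
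$$w_0=\beta\exp\Big((\kappa-1)\sum_i|p_i|\,\vartheta\big(|p_i|(x-p_i)\big)\Big),\qquad h_j=\theta\sum_{i\equiv j\ (\mathrm{mod}\ m)}\vartheta\big(4(x-p_i)/\ell\big).$$
Then $\pi_0$ is tame, $h$ has bounded derivatives, and $\beta\le w_0\le Ce^{-|x|}$. The posterior is $\pi_t=\pi_{t,Z_t}$, where
$$\pi_{t,y}\propto w:=Ew_0,\qquad E=\exp(y\cdot h-t|h|^2/2).$$
Since $h$ is bounded, $(\mathrm T_\kappa)$ holds with $V_t=|x|$.

Take $t\le1$ and $|y|\le1$ in Steps 1–3. Then $E\to1$ uniformly, with all derivatives, as $i_0\to\infty$. Write $w=E\beta+\sum_ig_i$, where $g_i\ge0$ is supported in $\mathbb B(p_i,1/|p_i|)$. Its mass is
$$q_i\asymp|p_i|^{-2}e^{-|p_i|}.$$

Define the corridor $\mathcal C=\{x_1\ge i_0\ell,\ \ell\le x_2\le2\ell\}$ and the function $\Gamma(x)=|x|^{-2}e^{(\kappa-1)|x|}$. We will show that $KK^\top$ is comparable to $\Gamma^2I$ on $\mathcal C$.

**Step 2: the field of one mode.** Let $\nabla G_i$ be the solution, given by Prop. 2.2, of
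$$-\operatorname{div}(w\nabla G_i)=g_i/q_i-\eta_0 .$$
Since $w\ge\beta/2$, (10) gives
$$\int_{\mathbb B(x,1)}|\nabla G_i|\le Ce^{\kappa|x|}. \tag{14}$$
At distance at least $\ell/4$ from all the $p_k$, interior estimates then give $|\nabla G_i(x)|\le C_\ell e^{\kappa|x|}$.

Consider the connected set made of $\mathbb B_1$, the circle $\partial\mathbb B(p_i,\ell/4)$, and the segment joining them at height $\ell/4$. On this set, $G_i$ takes values in an interval of length at most $C_\ell e^{\kappa|p_i|}$. Test the equation outside $\mathbb B(p_i,\ell/4)$ with $F(G_i)$, where the bounded nondecreasing function $F$ vanishes exactly on that interval. This is legitimate because $w\nabla G_i$ is integrable. It shows that $G_i$ stays in the same interval everywhere outside that disc. Interior estimates now give
$$|\nabla G_i(x)|\le C_\ell\exp\big(\kappa\min(|x|,|p_i|)\big),\qquad x\in\mathcal C. \tag{15}$$

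We claim that for $i_0$ large, $x\in\mathcal C$ and $|x-p_i|\le3\ell$,
$$\Big|\beta(p_i)\nabla G_i(x)+c_0\frac{x-p_i}{|x-p_i|^2}\Big|\le C\log(1/\ell), \tag{16}$$
where $1/c_0$ is the length of the unit circle.

To prove this, take any sequence of $(i_0,i,t,y)$ with $i_0\to\infty$. By (14), a subsequence of $\beta(p_i)\nabla G_i(p_i+\cdot)$ converges smoothly on $\mathbb B_1\setminus(\ell\mathbb Z\times\{0\})$ to a field $\nabla G$ with $\int_{\mathbb B_1}|\nabla G|\le C$. There $\operatorname{div}(e^{-\kappa x_1}\nabla G)=0$. The outward flux is $-1$ around the origin and zero around the other excluded points.

If the divergence of an integrable field is supported on finitely many points, it is a sum of point masses. Also, points are removable for $W^{1,1}$ in the plane. Hence
$$-\operatorname{div}(e^{-\kappa x_1}\nabla G)=\delta_0\quad\text{in }\mathbb B_1 .$$
A fundamental solution is $c_0e^{\kappa x_1/2}\mathsf K_0(\kappa|x|/2)$, where $\mathsf K_0$ is the modified Bessel function. Its gradient is $-c_0x/|x|^2+O(\log(1/|x|))$. Its difference from $G$ solves the homogeneous equation and has gradient bounded in $L^1(\mathbb B_1)$. That gradient is therefore at most $C$ on $\mathbb B_{1/2}$, which proves (16).

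**Step 3: the gains span the plane.** On the support of $g_i$ we have $h_j=\theta\mathbf 1_{i\equiv j}$. By linearity and Lemma B.2,
$$K_j=\sum_i(\theta\mathbf 1_{i\equiv j}-\hat h_j)\,q_i\nabla G_i+\nabla G_* .$$
The datum of $G_*$ is $(h_j-\hat h_j)E\beta$ minus its integral times $\eta_0$. It is bounded by $C\theta\beta$.

By (6) and the Poincaré inequality for $\beta$, we have $\int|\nabla G_*|^2\beta\le C\theta^2$. So $|\nabla G_*|\le C_\ell\theta e^{\kappa|x|/2}$ on $\mathcal C$. Because $\kappa>2$, this is $o(\theta\Gamma)$ as $i_0\to\infty$.

By (15),
$$q_i|\nabla G_i(x)|\le C_\ell\,\Gamma(x)\exp\big(-\tfrac12\big||x|-|p_i|\big|\big),\qquad x\in\mathcal C .$$
Since $\hat h_j/\theta\to0$, the terms containing $\hat h_j$ also sum to $o(\theta\Gamma)$.

Given $x\in\mathcal C$, choose $i$ with $0\le x_1-i\ell\le\ell$. The vectors $x-p_i$ and $x-p_{i+1}$ have lengths in $[\ell,3\ell]$ and span an area of at least $\ell^2$. By (16), for small $\ell$ the matrix with columns $q_i\nabla G_i(x)$ and $q_{i+1}\nabla G_{i+1}(x)$ has least singular value at least $c\Gamma(x)/\ell$.

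The other modes in these two residue classes contribute at most $C_\ell e^{-m\ell/2}\Gamma(x)$. Fix $\ell$, then $m$, then $i_0$. With constants that now depend on these choices,
$$c\,\Gamma^2I\le KK^\top\le C\,\Gamma^2I\qquad\text{on }\mathcal C. \tag{17}$$

**Step 4: dependence on $(t,y)$.** Two densities $\pi,\pi'$ of the family $\pi_{t,y}$ have a bounded ratio. Uniqueness in Prop. 2.2 therefore gives
$$\mathcal G_{\pi'}f'-\mathcal G_\pi f=\mathcal G_{\pi'}\big(f'-f+\operatorname{div}((\pi'-\pi)\mathcal G_\pi f)\big).$$
Take difference quotients in a parameter and use the continuity in Prop. 2.2. This gives
$$\partial(\mathcal G_\pi f)=\mathcal G_\pi\big(\partial f+\operatorname{div}(\partial\pi\,\mathcal G_\pi f)\big).$$
By induction, the coefficients of (3) and (7) are smooth in $(t,y,x)$, and each $\pi\,\partial_y^\alpha K$ is decaying, locally uniformly in $y$.

In particular, $|\partial_y^\alpha K|\le C_\alpha e^{\kappa|x|}$ for $|y|\le1$. Interpolating in $y$ between this bound, at high order, and $|K|\le C\Gamma$ gives
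$$|\nabla_yK|\le C\,\Gamma e^{|x|/2}\qquad\text{on }\mathcal C. \tag{18}$$

**Step 5: non-explosion would give cutoffs of small energy.** Suppose that one of (3) and (7) does not explode. The process $(t,Z_t,\bar X_t)$ has generator
$$D_0+\tfrac12\sum_jD_j^2,\qquad D_j=\partial_{y_j}+K_j\cdot\nabla_x,$$
where $D_0$ is $\partial_t$ plus a smooth vector field in $x$. Let $d\mathsf m=\pi_{t,y}(x)\,dt\,dy\,dx$. The gain equation says that $D_1,\dots,D_m$ are divergence free for $\mathsf m$.

By (13) and Remark B.3, $(Z_t,\bar X_t)$ has density $\mathsf g_t(y)\pi_{t,y}(x)$, where $\mathsf g$ is the heat kernel. The forward equation reads
$$\tfrac12\sum_j\partial_{y_j}^2\mathsf g-\partial_t\mathsf g-\mathsf g\operatorname{div}_{\mathsf m}D_0=0 .$$
So $D_0$ is divergence free too. Since the density is positive, the Markov property also shows that there is no explosion from almost every starting point $(t,y,x)$.

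Add $\epsilon\,\pi^{-1}\operatorname{div}_x(\pi\nabla_x\,\cdot)$ to the generator. Let $\chi(t,y,x)$ be the probability that the resulting diffusion stays in $\{|x|<k\}$ until time $1$. The new operator is locally uniformly parabolic with smooth coefficients. Thus $\chi$ is smooth on $\{t<1,\ |x|\le k\}$, solves the backward equation there, and vanishes for $|x|\ge k$.

By stability of stochastic differential equations, $\liminf_{\epsilon\to0}\chi$ is at least the corresponding probability for $\epsilon=0$. We can therefore choose a sequence of $(\epsilon,k)$ along which $\chi\to1$ in $L^1(\mathsf m)$ on $\{|y|\le1\}$.

Let $\varpi(t,y)\ge0$ be smooth, of integral one, and compactly supported in $(0,1)\times\{|y|<1\}$. Multiply the backward equation by $\varpi\chi$ and integrate by parts. There are no boundary terms, and the $\epsilon$-term has a favorable sign. Writing $D\chi=(D_j\chi)_{j=1}^m$, we obtain
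$$\int\varpi|D\chi|^2\,d\mathsf m\le\int(\chi^2-1)\Big(\tfrac12\sum_j\partial_{y_j}^2-\partial_t\Big)\varpi\,d\mathsf m\longrightarrow0. \tag{19}$$

**Step 6: the corridor forbids such cutoffs.** Let $J(x)=(\alpha_1(x_1-R)\alpha_2(x_2),0)$. Here $\alpha_1$ increases smoothly from $0$ to $1$ on $[0,1]$, and $\alpha_2$ is a smooth probability density supported in $(\ell,2\ell)$. For large $R$, the field $J$ is supported in $\mathcal C$, and $\operatorname{div}J$ is a compactly supported probability density.

Put $U=K^\top(KK^\top)^{-1}J$, so that $KU=J$. By (17) and (18),
$$|U|\le C/\Gamma,\qquad|\nabla_yU|\le Ce^{|x|/2}/\Gamma .$$
Both bounds are integrable on $\mathcal C$. We can therefore fix $R$ with $\int|\operatorname{div}_y(\varpi U)|\le\frac12$, where integrals are now taken with respect to $dt\,dy\,dx$. Since $\kappa>2$,
$$\int\varpi\,|U|^2/\pi_{t,y}\le C\int_{\mathcal C}|x|^4e^{-(\kappa-2)|x|}\,dx<\infty .$$
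Integration by parts gives
$$\int\varpi\,U\cdot D\chi=-\int\varpi\,\chi\operatorname{div}J-\int\chi\operatorname{div}_y(\varpi U).$$
The left side tends to zero by (19) and Cauchy–Schwarz. On the right, the first term tends to $-1$, and the second is at most $\frac12$ in absolute value. This contradiction shows that both equations explode. ∎

### B.8 Proof of Proposition 3.1

Use the notation of Appendix B.1 with $\Delta=0$. Let $x_r=\Phi_r\Phi_t^{-1}x$ be the signal path through $x$ at time $t$. Let $z_r$ be the corresponding path for the drift $A_0x$ and the same noise. Then $|x_r-z_r|\le C$.

The expression
$$\mathcal Q(x,B)=\tfrac12z_0^\top Pz_0+\tfrac12\int_0^t|Hz_r|^2dr$$
is a nonnegative quadratic form in $(x,B)$. We have $L_{t,t}(x)=-\mathcal Q+\mathcal R$, where
$$|\mathcal R|\le C(\langle x\rangle+B^*)+\Big|\int_0^th(x_r)\cdot dZ_r\Big| .$$
The last integral equals $h(x)\cdot Z_t+\int_0^tZ_{t-u}\cdot dh(x_{t-u})$. In the variable $u$, the path $x_{t-u}$ is a diffusion with drift $-b$. For fixed $Z$, Itô's formula splits the integral into a term of size $C(\langle x\rangle+B^*)$ and a martingale with bounded integrand. Hence, for every $\lambda>0$,
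$$\mathbb E_Be^{\lambda|\mathcal R|}\le e^{C_\lambda\langle x\rangle},$$
with $C_\lambda$ depending on $\sup|Z|$.

Completing the square gives $\mathbb E_Be^{-\lambda\mathcal Q}=c_{t,\lambda}e^{-q_{t,\lambda}(x)}$. Here $e^{-C\lambda}\le c_{t,\lambda}\le1$, and
$$q_{t,\lambda}(x)=\min_{w(0)=0}\Big\{\lambda\mathcal Q(x,w)+\tfrac12\int_0^t|\dot w|^2\Big\}.$$
This quadratic form increases with $\lambda$. Since $|x|\le C(|z_0|+\|\dot w\|_{L^2})$, we have $q_{t,1}(x)\ge c|x|^2$.

For $\lambda>1$, Hölder's inequality and its reverse give
$$\exp\big(-\lambda q_{t,1}-C_\lambda\langle x\rangle\big)\le\rho^0_{t,t}\le\exp\big(-q_{t,1}/\lambda+C_\lambda\langle x\rangle\big).$$
These bounds hold almost surely on a countable dense set of $(t,x)$, and hence everywhere by continuity. Absorbing the linear terms gives $(\mathrm T_\kappa)$ with $V_t=q_{t,1}/\lambda^2$ and $\kappa=\lambda^4$. Theorems 2.5 and 2.6(i) complete the proof. ∎
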